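# Sharp Batch Sizes for Lipschitz Generative Adversarial Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz GANs (LGANs) penalize the Lipschitz constant of the discriminative function, which ties each generated sample to a real sample by a segment of maximal slope. In training, the constant is replaced by the largest gradient norm in a minibatch (MaxGP). We ask how large the minibatch must be for these bounding relationships to survive. We show that they hold *exactly* at a finite batch size, for every LGAN loss and every fixed penalty weight. For $N$ training points and a finite generated distribution, separated from them and in general position, the sharp threshold is $N\log N+N\log\log N+O(N)$. Penalizing instead the largest slope among all real–generated pairs of the minibatch lowers the sharp threshold to $(1+o(1))\sqrt{(N\log N)/2}$, and also allows continuous generated distributions. Neither guarantee depends on the dimension. Finally, for arbitrary distributions on a ball in $\mathbb R^n$, $n\ge3$, the two penalties with batch size $b$ overestimate the Wasserstein distance by amounts of worst-case order $b^{-1/n}$ and $b^{-2/n}$.

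**Table 1.** Comparison of the two minibatch penalties. The last two columns have matching upper and lower bounds.

| Penalty | Pairs inspected | Batch size for exact bounding relationships | Worst-case bias for $W_1$ |
|---|---|---|---|
| Max gradient (MaxGP) | $b$ | $\sim N\log N$ | $b^{-1/n}$ |
| Max slope (MaxSP) | $b^2$ | $\sim\sqrt{(N\log N)/2}$ | $b^{-2/n}$ |

## 1. Introduction

Zhou et al. (2019a) explained the benefit of Lipschitz regularization in GANs through *bounding relationships*. When the supports are disjoint, the optimal discriminative function rises at its maximal slope from each generated sample to some real sample. Its gradient therefore points at that sample.

Their theory concerns the true Lipschitz constant. Their algorithm, MaxGP, uses the largest gradient norm at $b$ random interpolations. A follow-up paper reports that this minibatch maximum is good enough in experiments (Zhou et al., 2019b). Yet stochastic optimization minimizes the *expected* minibatch maximum, which differs from the Lipschitz penalty for every $b$. Each pair of samples has some chance of being the steepest in its batch, so every slope is penalized. It is thus unclear whether all generated samples can reach one common maximal slope.

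We show that they can, and we find the batch size at which this is guaranteed. Let $m$ be the number of real–generated pairs that the penalty inspects. The bounding relationships hold exactly when $m\ge N(\log b+C_0)$, and they can fail when $m\le N(\log b-2)$.

For MaxGP we have $m=b$, so the batch must be larger than the training set. The same minibatch, however, contains $b^2$ pairs, whose slopes can be computed from $2b$ function values. These pairs are strongly dependent, but we prove that the same criterion holds for them with $m=b^2$. A minibatch containing a vanishing fraction of the training set then gives exact bounding relationships.

Section 2 defines the penalties, and Section 3 shows how small batches fail. Section 4 contains the exactness theorem and a comparison with the ideal LGAN. Section 5 treats general distributions. Related work is discussed in Section 6, and Section 7 concludes. All proofs are in Appendix A.

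## 2. Preliminaries

### 2.1 Notation and Notions

The generated and real distributions $P_g,P_r$ have compact supports $S_g,S_r\subset\mathbb R^n$ and expectations $\mathbb E_g,\mathbb E_r$. We write $P=P_g\otimes P_r$. For $x\in S_g$ and $y\in S_r$, let $x_t=(1-t)x+ty$ and

$$d(x,y)=\|y-x\|,\qquad v(x,y)=\frac{y-x}{d(x,y)},\qquad s_f(x,y)=\frac{f(y)-f(x)}{d(x,y)},$$

with $s_f(x,x)=0$. We call $s_f$ the *slope*. The Lipschitz constant of $f$ is $k(f)$, and $W_1$ is the first-order Wasserstein distance. Until Section 5 we make the following assumption.

**Assumption A.** $P_r$ is uniform on $N$ points, and $0<\delta\le d\le\Delta$ on $S_g\times S_r$.

### 2.2 Lipschitz GANs and Their Minibatch Penalties

The LGAN discriminator minimizes

$$J_D(f)+\lambda k(f)^2,\qquad J_D(f)=\mathbb E_g\,\phi(f)+\mathbb E_r\,\varphi(f).\tag{1}$$

Here $\lambda>0$, and the losses are convex and continuously differentiable, with $\phi'>0>\varphi'$ and $\phi'(a)+\varphi'(a)=0$ for some $a$. The Wasserstein loss is $\phi(t)=\varphi(-t)=t$.

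A minibatch consists of independent samples $X_1,\dots,X_b\sim P_g$ and $Y_1,\dots,Y_b\sim P_r$. With independent $T_i$ uniform on $[0,1]$, MaxGP replaces $k(f)^2$ by

$$R_{\rm GP}(f)=\mathbb E\max_{i\le b}\big\|\nabla f\big((1-T_i)X_i+T_iY_i\big)\big\|^2,\qquad f\in C^1(\mathbb R^n).$$

The compact dual form of Zhou et al. (2019a) constrains only the slopes from $S_g$ to $S_r$, and only from above. It suggests the *max slope penalty* (MaxSP)

$$R_{\rm SP}(f)=\mathbb E\max_{i,j\le b}\big(s_f(X_i,Y_j)\big)_+^2,$$

defined for bounded Borel functions on $S_g\cup S_r$.

We write $\mathcal B$ for the list of inspected pairs and $m$ for its length. Thus $m=b$ for MaxGP and $m=b^2$ for MaxSP.

### 2.3 The Bounding Relationship

Given $f$, let $k$ be the essential supremum of $s_f$ under $P$. A pair is *tight* if its slope equals $k$. We say that $f$ is *fully bounded* if $k>0$ and:

- $P_g$-almost every $x$ belongs to a tight pair;
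- each $y\in S_r$ forms tight pairs with a set of generated samples of positive probability.

This property yields the informative gradients of LGANs.

**Proposition 1.** *Let $f$ be fully bounded. Then*

$$\hat f(z)=\max_{y\in S_r}\{f(y)-k\|z-y\|\}$$

*is $k$-Lipschitz and agrees with $f$ on $S_r$ and $P_g$-almost everywhere. If $P_g$ has a density, then every locally Lipschitz function that agrees with $f$ $P_g$-almost everywhere has gradient $k\,v(x,y)$ at $P_g$-almost every $x$, where $(x,y)$ is tight.*

## 3. The Failure of Small Batches

### 3.1 What MaxGP Penalizes

We say the samples are *in general position* if $S_g$ is finite and the open segments from $S_g$ to $S_r$ are pairwise disjoint and contain no sample. For $n\ge3$, almost every finite configuration has this property.

**Proposition 2.** *In general position, the infimum of $R_{\rm GP}$ over functions with prescribed values $f$ on the samples is*

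$$\bar R(f)=\mathbb E\max_{i\le b}s_f(X_i,Y_i)^2 .$$

*The objective $J_D+\lambda\bar R$ has a minimizer $f^*$, whose slopes are unique. Every minimizing sequence $(f_l)$ of $J_D+\lambda R_{\rm GP}$ satisfies, for every pair,*

$$\int_0^1\|\nabla f_l(x_t)-s_{f^*}(x,y)\,v(x,y)\|^2\,dt\to0 .$$

We call such an $f^*$ an optimal discriminative function for MaxGP. The penalty does not control the gradient at an isolated point, so for finite supports our statements concern sample values and gradients along segments.

### 3.2 Samples Without a Bounding Relationship

**Theorem 1.** *Consider either penalty, and suppose that*

$$m\le N(\log b-2).$$

*There are distributions in general position that satisfy Assumption A with $[\delta,\Delta]=[1,\sqrt3]$ and have the following property. For every LGAN loss, every $\lambda$ and every optimal discriminative function, generated samples of total probability at least $e^{-m/N}/6$ belong to no tight pair.*

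In the example, a batch misses all the well-matched pairs with probability about $e^{-m/N}$. Any poorly matched sample in that batch may then take the whole penalty. A sample of small probability $\varepsilon$ is present with probability about $b\varepsilon$, while its weight in the loss is only $\varepsilon$. When $be^{-m/N}$ is large, the penalty pushes its slopes below the maximum.

## 4. Exact Minibatch Penalties

### 4.1 Theoretical Analysis

Our main theorem shows that Theorem 1 is sharp up to the additive constant.

**Theorem 2.** *Under Assumption A there is a constant $C_0$, depending only on $\phi,\varphi,\lambda,\delta,\Delta$, such that the following statements hold whenever*

$$m\ge N(\log b+C_0).$$

*(a) For MaxGP with samples in general position, every optimal discriminative function is fully bounded.*

*(b) For MaxSP with any $P_g$, optimal discriminative functions exist, and all of them are fully bounded.*

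*(c) In either case, suppose also that the loss is the Wasserstein loss, that $P_g$ is uniform on $N$ points, and that $m\ge N(\log N+C_0)$. Then, for every optimum $f$, the tight pairs contain an optimal matching, and $\hat f/k$ exactly solves the Kantorovich–Rubinstein dual of $W_1(P_r,P_g)$.*

The constant does not depend on the dimension, the number of generated samples or their probabilities. No gap between the best and the second-best matching is needed.

For fixed $\delta\le1$ and $\Delta\ge\sqrt3$, Theorems 1 and 2 place the batch size beyond which full boundedness is guaranteed at

$$b=N(\log N+\log\log N)+O(N)\quad\text{for MaxGP},$$

$$b^2=\tfrac12N(\log N+\log\log N)+O(N)\quad\text{for MaxSP}.$$

To indicate the scale, take $N=50{,}000$ and ignore the additive constant. The equation $m=N\log b$ then gives about $670{,}000$ for MaxGP and about $560$ for MaxSP.

The proof reads the optimality condition as a flow from generated to real samples. Each batch sends its share of the flow through one of its steepest pairs. A small set of steepest pairs would be selected so often that its flow would exceed what its endpoints can supply. The set of steepest pairs must therefore be large. The other pairs are then selected too rarely to carry the supply of any sample.

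### 4.2 Comparison with the Ideal LGAN

We next compare the minibatch optimum with the optimum of (1). This result also covers MaxGP when $P_g$ is continuous or the segments cross.

Let $f^\circ$ minimize (1); existence is shown in Zhou et al. (2019a, Appendix A.1). Write $V$ for the minimum and $k^\circ=k(f^\circ)$. The measures $\phi'(f^\circ)P_g$ and $-\varphi'(f^\circ)P_r$ have equal mass. Let $\pi$ be an optimal transport plan between them, and let $V_b$ be the infimum of the minibatch objective.

**Theorem 3.** *Under Assumption A there is a constant $C_1$, depending only on $\phi,\varphi,\lambda,\delta,\Delta$, with the following property. Put $\ell=b/N$ for MaxGP and $\ell=b^2/(N+C_1b)$ for MaxSP. If $\ell\ge C_1$, then*

$$0\le V-V_b\le C_1e^{-\ell}.$$

*For MaxGP, every $f$ with objective at most $V_b+\varepsilon$ satisfies*

$$\int\!\!\int_0^1\|\nabla f(x_t)-k^\circ v(x,y)\|^2\,dt\,d\pi\le C_1(\varepsilon+e^{-\ell}).$$

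*For MaxSP, the same bound holds for $\int((s_f)_+-k^\circ)^2\,d\pi$.*

The error of MaxGP thus decays exponentially in $b/N$. This is consistent with its success on ten real images, against both fixed noise images and Gaussian noise, reported by Zhou et al. (2019a).

## 5. Analysis for General Distributions

We now drop Assumption A and use the Wasserstein loss. The minimum of (1) is $-W_1^2/(4\lambda)$. With a minibatch penalty $R$, the infimum is $-D_b^2/(4\lambda)$, where

$$D_b(P_r,P_g)=\sup\{\mathbb E_rf-\mathbb E_gf:\ R(f)\le1\}\ \ge\ W_1(P_r,P_g).$$

**Theorem 4.** *For each $n\ge3$ there are constants $c_n,C_n>0$ such that, for either penalty and every $b$,*

$$c_n\,m^{-1/n}\le\sup_{P_r,P_g}\big(D_b(P_r,P_g)-W_1(P_r,P_g)\big)\le C_n\,m^{-1/n}.$$

*The supremum runs over all distributions on the unit ball of $\mathbb R^n$.*

Solving optimal transport exactly within each minibatch has worst-case bias of order $b^{-1/n}$ (see Fournier & Guillin, 2015). MaxGP has the same order, while MaxSP doubles the exponent. This does not conflict with statistical lower bounds, because $D_b$ optimizes a single function across all batches.

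## 6. Related Work

MaxGP was introduced by Zhou et al. (2019a) and developed by Zhou et al. (2019b). Both papers justify it through the maximum over the whole interpolation region and assess the minibatch version experimentally. We are not aware of an earlier analysis of its batch size.

The closest theory is that of Milne & Nachman (2021). They identify the one-sided gradient penalty of Gulrajani et al. (2017) with a congested transport problem. For distinct bounded densities, they show that its value exceeds $W_1$ at every penalty weight. That penalty is an average, so a larger batch does not change its expectation. An averaged hinge penalty can be made exact by taking its weight large, as in classical exact penalty theory (Han & Mangasarian, 1979). In Theorem 2 the weight is fixed, no target slope is prescribed, and exactness comes from the batch size.

Penalties on difference quotients are not new. Petzka et al. (2017) consider averaged ones, and Bungert et al. (2021) penalize the largest quotient over a maintained set of pairs. Kwon et al. (2021) enforce the compact dual constraint through minibatch $c$-transforms, and use the largest real–generated slope in a batch as a diagnostic. Maxima over sampled constraints also appear in stochastic feasibility problems (Renegar & Zhou, 2021). Our contribution on MaxSP is its threshold and its bias.

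The bias of minibatch transport is studied by Fatras et al. (2021). For quadratic cost and a nondegenerate discrete target, Boïté et al. (2026) obtain an $O(1/b)$ bound. Theorem 3 gives exponential decay for a different objective with the distance cost.

Two known ideas enter our proofs. Comparing a measure with the probability that a batch hits a set is the idea behind Border's (1991) inequalities for auctions. The rounding of transport plans in Theorem 4 adapts the block approximation of Carlier et al. (2017) and the quantization method of Eckstein & Nutz (2022).

## 7. Conclusion

The bounding relationships of LGANs survive minibatching exactly once the penalty inspects $N\log b+O(N)$ pairs, and this count is sharp in the worst case. Using all pairs in the batch reduces the required batch size from order $N\log N$ to order $\sqrt{N\log N}$. Our results concern optima of the expected objective over unrestricted functions. They do not address network capacity or training dynamics, and we report no experiments.

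## A. Proofs

Until Section A.7, $C$ denotes a constant that depends only on $\phi,\varphi,\lambda,\delta,\Delta$ and may change between occurrences. It never depends on the choice of $C_0$ or $C_1$.

### A.1 Common Lemmas

Put $\rho(s)=s$ for MaxGP and $\rho(s)=s_+$ for MaxSP. Lemmas 1–3 concern

$$F(f)=J_D(f)+\lambda\,\mathbb EM_f^2,\qquad M_f=\max_{\mathcal B}|\rho(s_f)|,$$

with $S_g$ finite in the MaxGP case. Let $\alpha=\phi'(a)=-\varphi'(a)$. Convexity gives

$$J_D(f)\ge J_D(a)-\alpha(\mathbb E_rf-\mathbb E_gf).\tag{2}$$

**Lemma 1.** *If $S_g$ is finite, then $F$ has a minimizer with $\min f\le a\le\max f$. All minimizers have the same $\rho(s_f)$.*

*Proof.* By (2),

$$F(f)\ge J_D(a)+\int\big(\lambda\rho(s_f)^2-\alpha\, d\, s_f\big)\,dP .$$

The integrand tends to infinity as $|s_f|\to\infty$, so slopes are bounded on sublevel sets. If $f$ lies entirely on one side of $a$, shifting it towards $a$ does not increase $F$. Existence follows by compactness.

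The map $f\mapsto M_f$ is convex and nonnegative, and the square is strictly convex. Hence all minimizers have the same $M_f$ almost surely. Each pair fills the whole batch with positive probability, so $|\rho(s_f)|$ is unique. The signs agree because the midpoint of two minimizers is a minimizer. ∎

**Lemma 2.** *Let $f$ minimize $F$, and write $s=s_f$. One can select from $\mathcal B$ a random pair attaining $M_f$, with law $q$, such that the signed measure*

$$\Gamma=2\lambda\,\frac{\rho(s)}{d}\,q$$

*has marginals $\phi'(f)P_g$ and $-\varphi'(f)P_r$.*

*Proof.* List the pairs as $\xi_1,\dots,\xi_m$. Let $\mathcal W$ be the set of random probability vectors $w$, depending on the batch, that are supported on the indices attaining $M_f$. This set is convex and weakly compact in $L^2$. For bounded $h$, dominated convergence shows that the right derivative of $F$ in direction $h$ is $\max_{w\in\mathcal W}\Lambda(h,w)$, where

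$$\Lambda(h,w)=\mathbb E_g[\phi'(f)h]+\mathbb E_r[\varphi'(f)h]+2\lambda\,\mathbb E\sum_iw_i\,\rho(s(\xi_i))\,s_h(\xi_i).$$

This derivative is nonnegative. The function $\Lambda$ is affine and continuous in each variable, so the minimax theorem (Sion, 1958) gives one $w$ with $\Lambda(h,w)\ge0$ for all $h$. By linearity, $\Lambda(\cdot,w)=0$. Select $\xi_i$ with probability $w_i$. Taking $h$ supported on $S_g$, and then on $S_r$, identifies the marginals. ∎

We call $\Gamma$ the *flow*. Note that $q\le mP$. If $U$ is an upper level set of $|\rho(s)|$, then $q(U)=\Pr(\mathcal B\cap U\ne\emptyset)$.

**Lemma 3.** *Every minimizer of $F$ satisfies $k\ge1/C$ and, almost everywhere,*

$$1/C\le\phi'(f)\le C,\qquad1/C\le-\varphi'(f)\le C,\qquad|s|\le C .$$

*In particular, $|\Gamma|\le Cq$.*

*Proof.* From $F(f)\le F(a)$ and (2),

$$\lambda\,\mathbb EM_f^2\le\alpha(\mathbb E_rf-\mathbb E_gf)\le\alpha\Delta\,\mathbb EM_f .$$

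Thus $\mathbb E_gf\le\mathbb E_rf$ and $\mathbb EM_f\le\alpha\Delta/\lambda$.

Let $f^-$ and $f^+$ be the essential infimum and supremum of $f$ under $P_g+P_r$. The set $I_0=\{\phi'+\varphi'=0\}$ is a closed interval. Both derivatives are nondecreasing, so $\phi'=-\varphi'=\alpha$ on $I_0$. The marginals of $\Gamma$ have equal mass, which forces $[f^-,f^+]$ to meet $I_0$. Hence $\phi'(f^-)\le\alpha$ and $-\varphi'(f^+)\le\alpha$.

Both marginals of $\Gamma$ have positive densities, so almost every sample lies in a pair of positive slope. Therefore $f^+=f(y^+)$ for some real sample $y^+$, and $f^-$ is the essential infimum under $P_g$. The flow is nonnegative on pairs containing $y^+$.

Let $M'$ be the maximum of $|\rho(s)|$ over the pairs that do not use the draw $Y_1$, or zero if there are none. If $Y_1=y^+$ and $s(X_1,y^+)>M'$, then the selected pair contains $y^+$ and has slope at least $s(X_1,y^+)$. Since $(X_1,M')$ is independent of $Y_1$,

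$$\frac\alpha N\ge\Gamma(S_g\times\{y^+\})\ge\frac{2\lambda}{\Delta N}\,\mathbb E\big[s(X_1,y^+)_+-M'\big]\ge\frac{2\lambda}{\Delta N}\Big(\frac{f^+-\mathbb E_gf}{\Delta}-\frac{\alpha\Delta}\lambda\Big).$$

So $f^+-\mathbb E_gf\le3\alpha\Delta^2/(2\lambda)$.

Now exchange the roles of $X_1$ and $Y_1$, using the event $f(X_1)\le f^-+\varepsilon$. The flow from these samples is nonnegative. This is automatic for MaxSP, and holds for small $\varepsilon$ when $S_g$ is finite. Letting $\varepsilon\to0$ gives $\mathbb E_rf-f^-\le3\alpha\Delta^2/(2\lambda)$.

Adding the two bounds yields $f^+-f^-\le3\alpha\Delta^2/\lambda$. Thus $|s|\le C$, and $f$ stays within distance $C$ of $I_0$. On that set, $\phi'$ and $-\varphi'$ lie between positive constants. Finally, $1/C\le\Gamma(S_g\times S_r)\le2\lambda k/\delta$. ∎

The next lemma does not require Assumption A.

**Lemma 4.** *Let $0\le\gamma\le cP$ be a measure with marginals at most $KP_g$ and $KP_r$. For every Borel set $A$ of pairs,*

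$$\Pr(\mathcal B\cap A=\emptyset)\le e^{-\ell\gamma(A)},$$

*where $\ell=b/c$ for MaxGP and $\ell=b^2/(c+4Kb)$ for MaxSP.*

*Proof.* For MaxGP the probability is $(1-P(A))^b$, and the claim follows.

For MaxSP we use the self-bounding inequality (Boucheron et al., 2013, Theorem 6.12). Let $Z\ge0$ be a function of independent variables, and let $Z_j$ be a function of all but the $j$th. If $0\le Z-Z_j\le1$ and $\sum_j(Z-Z_j)\le Z$, then

$$\mathbb Ee^{-\eta Z}\le\exp\big(-(1-e^{-\eta})\mathbb EZ\big)\qquad(\eta\ge0).$$

Put $c'=c+Kb$, $\kappa=K/c'$ and $\eta=b\kappa$. Let $c'h$ be the density of $\gamma|_A$ with respect to $P$. We may take $0\le h\le\mathbf 1_A$, with the integral of $h$ in either variable at most $\kappa$. Define

$$Z=\frac1\kappa\int\Big(1-\prod_{j\le b}(1-h(x,Y_j))\Big)\,dP_g(x),$$

and obtain $Z_j$ by omitting the $j$th factor. Then $0\le Z-Z_j\le1$. Also $\sum_j(Z-Z_j)\le Z$, because for independent trials exactly one success is no more likely than at least one.

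Given the $Y_j$, each $X_i$ forms a pair in $A$ with probability at least $\kappa Z$. So the probability of missing $A$ is at most $\mathbb Ee^{-\eta Z}$. With $\bar h(x)=\int h(x,y)\,dP_r(y)\le\kappa$, the inequality $1-e^{-t}\ge t/(1+t)$ gives

$$\mathbb EZ\ge\frac1\kappa\int(1-e^{-b\bar h})\,dP_g\ge\frac{b\,\gamma(A)}{\kappa c'(1+\eta)}.$$

Hence $(1-e^{-\eta})\mathbb EZ\ge b^2\gamma(A)/(c'(1+\eta)^2)$. Finally,

$$c'(1+\eta)^2=\frac{(c+2Kb)^2}{c+Kb}\le c+4Kb .\qquad∎$$

Under Assumption A, a nonnegative measure on pairs with first marginal $P_g$ is at most $NP$. For such measures we can take $c=N$.

### A.2 Proof of Proposition 1

The function $\hat f$ is a maximum of $k$-Lipschitz functions. It equals $f$ at each $x$ whose largest slope is $k$. Given $y\in S_r$, choose such an $x$ that is tight with $y$. For every $y'\in S_r$,

$$f(y')-f(y)\le k\,d(x,y')-k\,d(x,y)\le k\|y'-y\| .$$

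Thus $\hat f(y)=f(y)$.

Two locally Lipschitz functions have equal gradients Lebesgue-almost everywhere on the set where they agree. At a point $x\notin S_r$ where $\hat f$ is differentiable, its gradient is that of any term attaining the maximum, namely $k\,v(x,y)$. ∎

### A.3 Proof of Proposition 2

For $f\in C^1$, let

$$G(x,y)=\int_0^1\|\nabla f(x_t)\|^2dt=s_f(x,y)^2+\int_0^1\|\nabla f(x_t)-s_f(x,y)v(x,y)\|^2dt .$$

Jensen's inequality in the variables $T_i$ gives

$$R_{\rm GP}(f)\ge\mathbb E\max_{\mathcal B}G .\tag{3}$$

Considering the event that one pair fills the batch, we obtain

$$R_{\rm GP}(f)\ge\bar R(f)+P(\{(x,y)\})^b\int_0^1\|\nabla f(x_t)-s_fv\|^2dt .\tag{4}$$

Conversely, fix the sample values and a small $\varepsilon>0$. Along each segment, interpolate the endpoint values by a smooth profile that is constant within distance $2\varepsilon$ of the ends and has derivative at most $|s_f|+O(\varepsilon)$ in absolute value. Extend it constantly on the $\varepsilon$-balls around the samples, and constantly in the normal directions of a thin tube around each segment. By general position, sufficiently thin tubes overlap only inside these balls, where the definitions agree. Multiplying by a cutoff equal to one near the segments gives a smooth function with penalty at most $\bar R(f)+O(\varepsilon)$.

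The two objectives therefore have the same infimum. Lemma 1 gives existence and uniqueness of the optimal slopes. Its compactness argument also shows that the slopes of any minimizing sequence converge to them. The last term of (4) must tend to zero along such a sequence, which proves the final claim. ∎

### A.4 Proof of Theorem 1

Let $L=m/N$ and $\varepsilon=e^{-L}/6$, so that $b\varepsilon\ge e^2/6>1$. Using the standard basis of $\mathbb R^{2N}$, put

$$y_j=\mathbf e_j,\qquad x_j=\mathbf e_j+\mathbf e_{N+j}\quad(1\le j\le N),\qquad x_0=0 .$$

Give $x_0$ probability $\varepsilon$, and give the other $x_j$ equal probabilities. The coordinates of an interior point of a segment determine its endpoints, and no such point is a sample. The samples are thus in general position. The pairs $(x_0,y_j)$ and the *matched* pairs $(x_j,y_j)$ have length $1$. All others have length $\sqrt3$.

Let $f$ be optimal. By Lemma 1, $\rho(s)$ is invariant under simultaneous permutations of the indices $1,\dots,N$. By Lemma 2, each generated sample has a positive slope. Applying this first to $x_0$ and then to the other samples shows that $f(y_j)$ and $f(x_j)$ do not depend on $j\ge1$, and that all slopes are positive.

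Suppose that $x_0$ lies in a tight pair. Then all its pairs are tight, and $f(x_0)\le f(x_j)$. Pairs of length $\sqrt3$ have slope at most $k/\sqrt3$. Hence the selected pair contains $x_0$ whenever the batch contains $x_0$ and no matched pair.

The batch contains $x_0$ with probability at least $1-e^{-1}$. Given the $X_i$, each $Y_j$ avoids a matched pair by avoiding at most $m/b$ values. Since $L\le\log b$, all of them do so with probability at least

$$(1-L/b)^b\ge e^{-L-L^2/b}\ge e^{-L-1}.$$

So $q_0:=q(\{x_0\}\times S_r)\ge e^{-L}/5>\varepsilon$. But Lemma 2 gives

$$2\lambda k\,q_0=\varepsilon\,\phi'(f(x_0))\le\varepsilon\,\mathbb E_g\phi'(f)=\varepsilon\,\Gamma(S_g\times S_r)\le2\lambda k\,\varepsilon .$$

This is a contradiction. ∎

### A.5 Proof of Theorem 2

Fix a minimizer $f$, with $s,q,\Gamma$ as in Lemma 2. We use Lemma 3 throughout and take $C_0$ sufficiently large.

**(a)** Put $L=b/N\ge C_0$ and $\varepsilon=e^{-C_0}$, so that $be^{-L}\le\varepsilon$. Let

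$$\theta=\min_{x\in S_g}\max_{y\in S_r}|s(x,y)|\in(0,C].$$

Call a pair *low* if $|s|<\theta$ and *high* if $|s|>\theta$. If $H$ is an upper level set of $|s|$ and $A\cap H=\emptyset$, then selecting a pair in $A$ requires the other $b-1$ pairs to miss $H$. Therefore

$$q(A)\le bP(A)(1-P(H))^{b-1}\le3bP(A)e^{-bP(H)}.\tag{5}$$

*Step 1: low pairs carry little flow.* Every generated sample has a pair that is not low, so $P(|s|\ge\theta)\ge1/N$. Consider a real or generated sample of probability $w$. By (5), its low pairs carry absolute flow at most $C\varepsilon w$. This is less than the marginal of $\Gamma$ at that sample, which is at least $w/C$. Hence

$$\text{every sample belongs to a pair with }s\ge\theta.\tag{6}$$

It remains to show that the set $U$ of high pairs is empty.

*Step 2: high pairs carry large flow.* Put $u=NP(U)$. A sample attaining the minimum in the definition of $\theta$ has no high pair. Applying (5) to its pairs, with $H=U$, gives

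$$1\le Cbe^{-uL}\le C\varepsilon e^{(1-u)L}.$$

Thus $1-u\ge1/L$.

The generated samples with no high pair have probability at least $1-u$. All their flow lies outside $U$, so

$$1-u\le C\theta\,q(U^c),\qquad q(U^c)=(1-u/N)^b\le e^{-uL}.$$

It follows that $e^{uL}\le CL$, and hence that $u\le1/2$. The same display now gives $\theta\,q(U^c)\ge1/C$.

A high pair $(x,y)$ is selected whenever it is the only high pair drawn. This has probability at least $LP_g(\{x\})\,q(U^c)$. Therefore

$$|\Gamma(\{(x,y)\})|\ge LP_g(\{x\})/C,$$

which exceeds twice the marginal at $x$. By Step 1, low pairs cannot cancel this excess. Consequently,

$$s(x,y)>\theta\ \Longrightarrow\ s(x,y')\le-\theta\ \text{ for some }y'.\tag{7}$$

*Step 3: descent.* Suppose that a high pair exists. By (6) or (7), according to its sign, there are $x,y,y'$ with $s(x,y)\ge\theta$ and $s(x,y')\le-\theta$, and one of these inequalities is strict. The triangle inequality gives

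$$f(y)-f(y')>\theta\|y-y'\|.\tag{8}$$

Keep $y$ fixed. Among the real samples satisfying (8), choose $y'$ with the smallest value of $f$. By (6), some $x'$ has $s(x',y')\ge\theta$. Then (8) and the triangle inequality give $s(x',y)>\theta$. By (7), some $y''$ has $s(x',y'')\le-\theta$. This $y''$ also satisfies (8), and $f(y'')<f(x')<f(y')$, which contradicts the choice of $y'$.

So $U$ is empty and $k=\theta$. Statement (a) follows from (6).

**(b)** Here $\Gamma\ge0$. The probability measure $\gamma=\Gamma/\phi'(f(x))$ has first marginal $P_g$ and second marginal at most $KP_r$, for a constant $K\ge1$ given by Lemma 3. Moreover, $\gamma\le Cq$ everywhere, and $q\le C\gamma$ on $\{s\ge k/2\}$. Lemma 4 applies with

$$\ell=\frac{b^2}{N+4Kb}.$$

For any prescribed $C'\ge1$, a large enough $C_0$ ensures that

$$\ell\ge\log b+C'.\tag{9}$$

Indeed, for $C_0\ge2C'$ we have $1/\ell\le1/(\log b+2C')+4K/b$. This is at most $1/(\log b+C')$ for large $b$, and the hypothesis forces $b\ge\sqrt{C_0}$.

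*Step 1: the maximal slope is attained.* For $k/2\le t<k$, let $z=q(s>t)$. By the definition of $k$, we have $z>0$. Lemma 4 gives

$$1-z\le e^{-\ell\gamma(s>t)}\le e^{-\ell z/C}\le e^{-2z}.$$

Since $e^{-2z}<1-z$ on $(0,1/2]$, we have $z>1/2$. Letting $t\uparrow k$ shows that the set $U$ of tight pairs satisfies $q(U)\ge1/2$.

*Step 2: tight pairs are rarely missed.* Let $p=q(U^c)$, which is the probability that the batch misses $U$. Step 1 and Lemma 4 give $p\le e^{-\ell/C}$. Hence

$$\ell\gamma(U)\ge\ell(1-Cp)\ge\ell-C .$$

Let $p'$ be the probability that a batch of size $b-1$ misses $U$. Its exponent in Lemma 4 is at least $\ell-1$. Thus

$$p\le p'\le Ce^{-\ell}.\tag{10}$$

*Step 3: every sample is reached.* Let $A$ be the set of generated samples with no tight pair. If the selected pair starts in $A$, then some $X_i$ lies in $A$, and the batch with $X_i$ and $Y_i$ removed misses $U$. By independence,

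$$P_g(A)=\gamma(A\times S_r)\le Cq(A\times S_r)\le Cbp'\,P_g(A).$$

By (9) and (10), $Cbp'<1$. So $P_g(A)=0$. Likewise, if the tight pairs at a real sample $y$ formed a null set, we would have

$$1/N\le Cq(S_g\times\{y\})\le Cbp'/N,$$

which is impossible. Hence $f$ is fully bounded.

*Step 4: existence.* Approximate $P_g$ weakly by finitely supported distributions on $S_g$, and take the minimizers given by Lemma 1. They are fully bounded by Steps 1–3. By Proposition 1 and Lemma 3, their extensions are uniformly Lipschitz and uniformly bounded on $S_g\cup S_r$. A subsequence therefore converges uniformly. Since $d\ge\delta$, the objectives converge along this subsequence, and also at every fixed continuous function. So the limit minimizes $F$ among continuous functions. Every bounded Borel function is an almost everywhere limit of uniformly bounded continuous functions, so the limit minimizes $F$ over the full class.

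**(c)** We first bound the probability $p$ that the selected pair is not tight.

For MaxSP, $\log N\le2\log b$, so the proof of (9) also gives $\ell\ge\log N+C'$. By (10), $Np$ can be made arbitrarily small.

For MaxGP, no pair has slope $-k$. To see this, suppose that $s(x,y')=-k$, and take tight pairs $(x',y')$ and $(x,y)$. Then

$$k\big(\|y'-x'\|+\|x-y'\|+\|y-x\|\big)=f(y)-f(x')\le k\|y-x'\| .$$

This puts $y'$ inside the segment from $x'$ to $y$, contrary to general position. Thus $p\le(1-1/N)^b\le e^{-C_0}/N$.

For the Wasserstein loss, both marginals of $\Gamma$ are uniform. Let $A\subset S_g$, and let $A'$ be the set of its tight partners. The flow is nonnegative on tight pairs and has total variation at most $Cp$ elsewhere. Hence

$$|A|/N\le|A'|/N+2Cp<(|A'|+1)/N .$$

By Hall's theorem, the tight pairs contain a perfect matching. Its transport cost equals $(\mathbb E_rf-\mathbb E_gf)/k$. Since $\hat f/k$ is $1$-Lipschitz, weak duality shows that both the matching and $\hat f/k$ are optimal. ∎

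### A.6 Proof of Theorem 3

Write $k=k^\circ$, $\mu=\phi'(f^\circ)P_g$ and $\nu=-\varphi'(f^\circ)P_r$. Perturbing $f^\circ$ by a Lipschitz function $h$ gives

$$\int h\,d(\nu-\mu)\le2\lambda k\cdot k(h).$$

Rescaling $f^\circ$ gives equality for $h=f^\circ$. Constant functions $h$ show that the masses agree. The supports are disjoint, so $k>0$. Kantorovich–Rubinstein duality now yields $\int d\,d\pi=2\lambda k$.

By (2), $\lambda k^2\le\alpha\Delta k$. The oscillation of $f^\circ$ on the supports is therefore at most $C$. As in Lemma 3, equality of the masses then places $\phi'(f^\circ)$ and $-\varphi'(f^\circ)$ in $[1/C,C]$. It follows that $k\in[1/C,C]$. The probability measures

$$\tau=\frac{d}{2\lambda k}\,\pi,\qquad\gamma=\frac{\pi}{\phi'(f^\circ(x))}$$

thus satisfy $\gamma/K\le\tau\le K\gamma$ for a constant $K\ge2$. The measure $\gamma$ has first marginal $P_g$ and second marginal at most $CP_r$. So Lemma 4 applies to it with the stated $\ell$, if $C_1$ is large.

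Put $\beta=1-e^{-\ell}$. For any set $A$ of pairs, with $z=\gamma(A)$, we claim that

$$\beta\,\tau(A)\le\beta\min\Big\{Kz,\ 1-\frac{1-z}K\Big\}\le1-e^{-\ell z}\le\Pr(\mathcal B\cap A\ne\emptyset).\tag{11}$$

Only the middle inequality needs proof. By concavity, it suffices to check it at $z=0$, at $z=1$, and at the corner $z=1/(K+1)$. The first two cases are equalities. The third holds when $\ell\ge(K+1)\log(K+1)$.

For MaxGP, let $G$ be as in (3), an inequality that does not use general position. For MaxSP, let $G=(s_f)_+^2$. Integrating (11) over the level sets of $G$ gives $R(f)\ge\beta\int G\,d\tau$. Convexity of $J_D$ gives

$$J_D(f)\ge V+\lambda k^2-2\lambda k\int s_f\,d\tau .$$

Together, these imply

$$J_D(f)+\lambda R(f)\ge V-\lambda k^2\Big(\frac1\beta-1\Big)+\lambda\beta\int\Big(G-\frac{2k}\beta s_f+\frac{k^2}{\beta^2}\Big)d\tau .$$

For MaxGP, the integrand equals $\int_0^1\|\nabla f(x_t)-(k/\beta)v\|^2dt$. For MaxSP, it is at least $((s_f)_+-k/\beta)^2$.

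Testing with $f^\circ$, mollified in the MaxGP case, gives $V_b\le V$. Since $1/\beta-1\le2e^{-\ell}$ and $\pi\le C\tau$, all the claims follow. ∎

### A.7 Proof of Theorem 4

In this section, $C$ depends only on $n$.

**Lemma 5.** *Let $(X,Y)$ have marginals $\mu,\nu$ on the unit ball, and let $j\ge1$ be an integer. On an enlarged probability space there is a pair $(\tilde X,\tilde Y)$ with the same marginals and with law at most $j\,\mu\otimes\nu$, such that*

$$\mathbb E\|X-\tilde X\|^2+\mathbb E\|Y-\tilde Y\|^2\le Cj^{-2/n}.$$

*Proof.* There is a surjection $H:[0,1]\to[-1,1]^n$ that is Hölder continuous with exponent $1/n$ (Milne, 1980). Lift $X$ to its least preimage. Split the lifted law into $j$ consecutive parts of equal probability, randomizing at atoms. This gives a uniform label $I$. Given $I=i$, the point $X$ lies in a set of diameter at most $Ct_i^{1/n}$, where $\sum_it_i\le1$. Define a label $I'$ for $Y$ in the same way, and let $\mu_i,\nu_{i'}$ be the conditional laws.

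Given the labels, draw $(\tilde X,\tilde Y)$ from $\mu_I\otimes\nu_{I'}$. The marginals are preserved. Each pair of labels has probability at most $1/j$, so the new law is at most $j^{-1}\sum_{i,i'}\mu_i\otimes\nu_{i'}=j\,\mu\otimes\nu$. By concavity,

$$\mathbb E\|X-\tilde X\|^2\le\frac Cj\sum_it_i^{2/n}\le Cj^{-2/n},$$

and likewise for $Y$. ∎

**Upper bound.** Suppose that $R(f)\le1$. Put $g=(s_f)_+$ and $D=\mathbb E_rf-\mathbb E_gf$. For both penalties, $\mathbb E\max_{\mathcal B}g^2\le1$. In particular $D\le2$, and we may assume $D\ge0$.

Define $z(A)=-\log\Pr(\mathcal B\cap A=\emptyset)$ and

$$Q(r)=\int_0^\infty\min\{1,\ z(\{g^2>t\})/r\}\,dt .$$

The identity $\int_0^\infty\min\{1,z/r\}\,re^{-r}dr=1-e^{-z}$ gives

$$\int_0^\infty Q(r)\,re^{-r}dr=\mathbb E\max_{\mathcal B}g^2\le1.\tag{12}$$

Fix $0<r\le r_0:=m^{1/2-1/n}/32$. Set $c=m/(2r)$ and $K=4m^{1/n}$, so that $4K\sqrt m\le c$. Call a nonnegative measure $\gamma$ *light* if it has mass at most one, satisfies $\gamma\le cP$, and has marginals at most $KP_g$ and $KP_r$. For a light measure, Lemma 4 gives $\gamma(A)\le\min\{1,z(A)/r\}$. Therefore

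$$\int g^2d\gamma\le Q(r),\qquad\int g\,d\gamma\le Q(r)^{1/2}.\tag{13}$$

Let $\omega=W_1+m^{-1/n}$. Split an optimal plan into the part $\pi_0$ on $\{d\le\omega\}$ and the parts $\pi_l$ on $\{2^{l-1}\omega<d\le2^l\omega\}$, $l\ge1$. Write $w_l$ for their masses and $\mu_l,\nu_l$ for their marginals. Markov's inequality gives $w_l\le2^{1-l}$. Every nonzero part has $2^l\le4/\omega\le K$. Put $j_l=\lfloor c\,2^{-l}w_l\rfloor$.

*Parts with $j_l\ge1$.* Apply Lemma 5 to $(X,Y)\sim\pi_l/w_l$ with $j=j_l$, and denote the expectation by $\mathbb E_l$. Let $\tilde\pi_l$ be $w_l$ times the new law. Then $\tilde\pi_l\le c\,2^{-l}\mu_l\otimes\nu_l$, and

$$\int f\,d(\nu_l-\mu_l)\le w_l\,\mathbb E_l\Big[\big(\|X-Y\|+\|X-\tilde X\|+\|Y-\tilde Y\|\big)\,g(\tilde X,\tilde Y)\Big].\tag{14}$$

Consider the measure

$$\gamma(A)=\omega^{-1}\sum_{l:\,j_l\ge1}w_l\,\mathbb E_l\big[\|X-Y\|\,\mathbf 1_A(\tilde X,\tilde Y)\big].$$

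It has mass at most $W_1/\omega\le1$ and is dominated by $\sum_l2^l\tilde\pi_l$, so it is light. By (13), the terms containing $\|X-Y\|$ in (14) sum to at most $\omega Q(r)^{1/2}$.

Each measure $2^{l-1}\tilde\pi_l$ is also light. By the Cauchy–Schwarz inequality and $j_l\ge c\,2^{-l}w_l/2$, the other terms in (14) are at most

$$Cw_l^{1/2}j_l^{-1/n}\,2^{-l/2}Q(r)^{1/2}\le Cc^{-1/n}\,2^{-l(1-2/n)}Q(r)^{1/2}.$$

These bounds are summable because $n\ge3$.

*Parts with $j_l=0$.* Their total mass $w$ satisfies

$$w\le\sum_l\min\{2^{1-l},2^l/c\}\le Cc^{-1/2}\le Cc^{-1/n}.$$

Let $\mu',\nu'$ be their combined marginals, and put $\gamma'=P_g\otimes\nu'+\mu'\otimes P_r$. The measure $\gamma'/(2w+2m^{-1/n})$ is light. Hence

$$\int f\,d(\nu'-\mu')=\int\big(f(y)-f(x)\big)\,d\gamma'-wD\le2\int g\,d\gamma'\le4(w+m^{-1/n})\,Q(r)^{1/2}.$$

Adding all the parts, we obtain

$$D\le\big(W_1+C(1+r)m^{-1/n}\big)\,Q(r)^{1/2}\qquad(0<r\le r_0).$$

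Integrate this against $re^{-r}dr$, and use $D\le2$ for $r>r_0$. By (12) and the Cauchy–Schwarz inequality,

$$D\le W_1+Cm^{-1/n}+2(1+r_0)e^{-r_0}\le W_1+Cm^{-1/n}.$$

**Lower bound.** For small $h>0$, let $S_g$ consist of the points of $h\mathbb Z^n$ in the ball of radius $1/2$. Let $S_r$ be its translate by $(h/2)\mathbf e_1$. Move each point by at most $h/8$ to reach general position, and use uniform weights.

Then $W_1\le h$, and every pair has $d\ge h/4$. Counting lattice points gives $P(d\le t)\le Ct^n$ for all $t>0$. The function equal to $0$ on $S_g$ and to $1$ on $S_r$ has slope $1/d$, and

$$\mathbb E\max_{\mathcal B}d^{-2}\le\int_0^\infty\min\{1,Cm\,t^{-n/2}\}\,dt\le Cm^{2/n}.$$

Rescaling this function, and using Proposition 2 in the MaxGP case, gives $D_b\ge m^{-1/n}/C$. Letting $h\to0$ completes the proof. ∎
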